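# The Honeycomb Is Not Optimal for Device-to-Device Multicast in a Large Crowd with Power-Law Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalitional game of Aditya, Shrivastava and Kasbekar, a relay downloads a file from a base station (BS) and multicasts it over device-to-device (D2D) links at the rate of its worst receiver. We ask how a large crowd should be divided into coalitions, and whether the best division is stable. The users are spread evenly over a square, request the same file, and have identical radios, identical BS links and ample batteries. Transmission uses at least as much power as reception, and the D2D rate decays as $(\text{distance})^{-\gamma}$. We study the limit in which both the number and the size of the coalitions grow. First, for every $\gamma>0$, the hexagonal honeycomb fails to minimize the total energy. Also, stabilizing an optimal partition requires a subsidy that tends to a positive fraction of its energy, smaller than $1-\sqrt{27}/(2\pi)\approx17.3\%$. Second, there is a transition at the free-space exponent: optimal coalitions have bounded radii if $\gamma>2$, but use arbitrarily large scales if $\gamma<2$. Finally, for all sufficiently large $\gamma$, we determine the limiting optimum exactly. Its relays form a triangular lattice whose three sublattices multicast at three different rates.

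## I. Introduction

When many people in a stadium want the same file, they can save energy by letting a few devices download it and pass it on. A game-theoretic model of this cooperation was proposed in [1]. It was shown there that the grand coalition is stable if all links are symmetric and the D2D links are fast. Conditions were also given under which well-separated clusters form a stable partition.

A large crowd fits neither description. Rates fall with distance, so a single coalition is wasteful, and there are no gaps between clusters to indicate where the boundaries should go. *Which coalitions should such a crowd form, and can they be kept together?*

The expected answer to the first question is the honeycomb. However, in the model of [1], every receiver stays on for as long as the farthest one needs. Hence a user's energy depends on the *radius of its coalition*, and not on its own distance from the relay. For example, a user within range of two relays should join the one with the shorter range, even if the other is nearer. We show that this changes the answer. For an evenly spread crowd of identical users whose rates decay with exponent $\gamma$, our results fall into three parts:

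- For every $\gamma>0$, the honeycomb is not optimal, and a positive fraction of the minimum energy must be subsidized to prevent users from breaking away (Theorem 1).
- If $\gamma>2$, the radius of every optimal coalition is at most a constant times the natural length scale. If $\gamma<2$, every such bound is exceeded for a positive fraction of the users, and no periodic pattern is optimal (Theorem 2).
- If $\gamma$ is sufficiently large, optimal partitions converge locally to a periodic pattern with three different multicast rates (Theorem 3).

Section II discusses earlier work and Section III gives the model. The three theorems are proved in Sections IV, V and VI. Section VII evaluates the constants and Section VIII concludes.

## II. Related Work

The core and $\mathbb D_c$-stable partitions of the D2D game are studied in [1], and those of a related game with one transmitter and no relays in [2]. Neither paper considers the geometry of the optimal partition of an evenly spread population. An opening cost plus size times radius is the *cellular clustering* objective of [3], where approximation algorithms are given. Our subsidy is the *cost of stability* of [4].

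When each user pays for its own distance to a center, hexagons are optimal by the moment theorem of Fejes Tóth [5]; see also [6]. They also give the thinnest covering by equal disks [7], and they remain optimal for a range of size-dependent opening costs [8], [9].

The closest work is that of Drèze, Le Breton, Savvateev and Weber [10]. They consider a uniform population in the plane with linear individual access costs, and show that a subsidy of about $0.19\%$ stabilizes the hexagonal partition. Their analysis relies on the optimality of hexagons, which fails in our game.

We borrow the averaging over disks in Theorem 1 from [10], and the use of local modifications to bound cell sizes from [8], [9]. Bounding a covering triangle by triangle is classical [5], and charging errors to defects is standard in crystallization proofs [11]. We know of no earlier work that identifies the three-rate optimum or the transition at $\gamma=2$.

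## III. Network Model

The venue $Q=[0,L)^2$ is divided into half-open square *seats* of side $h$. Each seat contains one user $i\in\mathcal N$, at an arbitrary position $x_i$. All users request one file of size $X$, and the battery constraints do not bind.

A user receives from the BS at rate $R_s$ and power $P_s$. The D2D transmission and reception powers are $P_{Tx}\ge P_{Rx}>0$. The rate between users $i$ and $j$ is $R_{D2D}\,(h/|x_i-x_j|)^{\gamma}$, where $\gamma>0$. This is the low-SNR form of the Shannon rate with path loss exponent $\gamma$.

As in [1], a relay multicasts to its whole coalition at the smallest of its rates to the members. The energy is linear in the fractions of the file given to the relays, so one relay per coalition is optimal. Thus Models A and B of [1] coincide here. The best relay of a coalition $S$ attains its *radius*
$$\rho(S)=\min_{i\in S}\max_{j\in S}|x_i-x_j|,$$
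and the coalition spends the energy
$$\frac{XP_s}{R_s}+\frac{X\,(P_{Tx}+(|S|-1)P_{Rx})}{R_{D2D}}\Big(\frac{\rho(S)}h\Big)^\gamma .$$
We take $XP_s/R_s$ as the unit of energy, and choose the unit of length so that $h^{\gamma+2}=P_{Rx}R_s/(P_sR_{D2D})$. With $\tau=P_{Tx}/P_{Rx}-1\ge0$, the energy becomes
$$C(S)=1+m(S)\rho(S)^\gamma,\qquad m(S)=h^2(|S|+\tau).\tag{1}$$
We set $C(\emptyset)=0$. A partition of $\mathcal N$ is *optimal* if its total energy has the minimum value, $E^*$.

**Definition 1.** Real charges $(\chi_i)_{i\in\mathcal N}$ are *stable* if $\sum_{i\in S}\chi_i\le C(S)$ for all $S\subseteq\mathcal N$. Let $W$ be the largest total of stable charges. The *subsidy* is $E^*-W$.

Note that $W\le E^*\le C(\mathcal N)$. If the subsidy is positive, then the core is empty, and stable charges cannot pay for any partition.

The *large-crowd limit* refers to any sequence of networks with $\gamma,\tau$ fixed, $h\to0$ and $L\to\infty$. Here $h\to0$ says that short D2D links are much cheaper than the BS link, as in the stadium scenario of [1]. The condition $L\to\infty$ says that the venue holds many coalitions.

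## IV. Minimum Energy and Stability

### A. Mathematical Preliminaries

Disks are closed, and $|A|$ denotes the area of a plane set $A$. A *periodic covering* $\mathcal B$ is a lattice-invariant family of disks that covers the plane and has a finite number, $n$, of disks per period. Let $\Omega$ be a period parallelogram, and let $\varrho(x)$ be the smallest radius of a disk containing $x$. Define the *cost*
$$\mu(\mathcal B)=\frac1{|\Omega|}\Big(n+\int_\Omega\varrho^\gamma\Big),\qquad \mu_\gamma=\inf_{\mathcal B}\mu(\mathcal B).$$

Let $H=\sqrt{27}/2$ be the area of a regular hexagon of radius 1, and let $\theta=\pi/H\approx1.2092$. The best energies per unit area of a single disk and of a honeycomb are
$$\mu_\gamma^\circ=\min_{r>0}\Big(\frac1{\pi r^2}+r^\gamma\Big),\qquad 
\mu_\gamma^{\rm hex}=\min_{r>0}\Big(\frac1{Hr^2}+r^\gamma\Big)=\theta^{\gamma/(\gamma+2)}\mu_\gamma^\circ .$$
Let $r_*$ be the unique minimizer in the first expression.

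**Definition 2.** Take the regular tiling of the plane by equilateral triangles, and color its vertices so that every triangle has the colors $1,2,3$. Choose a point $p$ in one triangle, with vertices $y_1,y_2,y_3$ indexed by color. A *three-rate pattern* has a disk of radius $|y_k-p|$ at every vertex of color $k$.

Such a pattern is a covering, because every convex combination $x=\sum t_ky_k$ satisfies
$$\sum_k t_k\big(|y_k-p|^2-|y_k-x|^2\big)=|x-p|^2\ge0 .$$
The honeycomb is the case in which $p$ is the center of the triangle.

A *layout* is a finite partition of $Q$ into measurable *cells* $A_i$, together with disks $B_i\supseteq A_i$ of radii $r_i$. Its energy is $\sum_i(1+|A_i|r_i^\gamma)$. Every partition of the users defines a layout: the cell of $S$ is the union of its seats, and its disk is centered at the relay and has radius $\rho(S)+\sqrt2h$.

**Lemma 1.** *The following hold, with (b) and (c) in the large-crowd limit.*

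*(a) Every layout has energy at least $\mu_\gamma L^2$.*

*(b) If a partition has energy $E=O(L^2)$, then its layout has energy at most $E+o(L^2)$.*

*(c) For each periodic covering $\mathcal B$, there are partitions with bounded radii and energy at most $(\mu(\mathcal B)+o(1))L^2$.*

*Proof.* (a) Repeat the disks with period $L$. The cost of the resulting covering is at most the energy of the layout divided by $L^2$.

(b) For $h\le1$, we have $\rho+\sqrt2h\le\max\{(1+\sqrt{2h})\rho,\ 3\sqrt h\}$. So the layout has energy at most $(1+\sqrt{2h})^\gamma E+(3\sqrt h)^\gamma L^2$.

(c) For the disks centered in $Q$, reserve distinct relays within $O(h)$ of their centers. Assign every other user to a smallest disk containing it. A disk of radius $r$ centered in $Q$ gives a coalition of radius at most $r+O(h)$. The other disks give $O(L)$ coalitions of bounded radius and energy. The total energy is therefore at most
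$$nL^2/|\Omega|+h^2\sum_i\varrho(x_i)^\gamma+o(L^2).$$
The claim follows since $\varrho$ is periodic and Riemann integrable. ∎

By the *reference triangle* we mean an equilateral triangle of circumradius 1 with unit disks at its vertices. Its area is $H/2$. Let
$$(w_1,w_2,w_3)=(\theta,\ 1,\ 2-\theta).$$

**Lemma 2.** *Let a triangle $\Delta$, with disks $B_k$ of radii $r_k$ at its vertices, be close to the reference triangle. Let $a_1,a_2,a_3$ be the areas of $\Delta\cap B_1$, $(\Delta\cap B_2)\setminus B_1$ and $\Delta\setminus(B_1\cup B_2)$, divided by $H/2$. Then $a_k$ is a smooth function of the sides and radii, and equals $w_k/3$ at the reference triangle. If $r_1\le r_2\le r_3$ and these are the only disks of a covering that meet $\Delta$, then*
$$\frac2H\int_\Delta\varrho^\gamma=\sum_ka_kr_k^\gamma .$$

*Proof.* Each set $\Delta\cap B_k$ is a sector, and $\Delta\cap B_1\cap B_2$ is half of a nondegenerate lens. This gives smoothness. At the reference triangle, a sector has area $\pi/6$ and the half lens has area $(\pi-H)/6$, which gives the values. Under the last hypothesis, $\varrho=r_k$ on the $k$-th set. ∎

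### B. General Path Loss Exponent

**Theorem 1.** *Let $\gamma>0$. In the large-crowd limit, $E^*/L^2\to\mu_\gamma$ and $W/L^2\to\mu_\gamma^\circ$. Moreover,*
$$\mu_\gamma^\circ<\mu_\gamma<\mu_\gamma^{\rm hex}.$$
*Hence $(E^*-W)/E^*$ converges to a limit strictly between $0$ and $1-\theta^{-\gamma/(\gamma+2)}$.*

Intuitively, a group that breaks away can always form a disk, whereas a partition must fill the venue. The honeycomb fails because neighboring disks overlap. If one disk shrinks slightly and its neighbor grows, their whole overlap is served at the higher rate.

*Proof.* The limit of $E^*/L^2$ follows from Lemma 1.

*The limit of $W/L^2$.* Every coalition satisfies $h^2|S|\le\pi(\rho(S)+\sqrt2h)^2$. So the equal charges
$$\chi_i=h^2\min_{r\ge0}\Big(\frac1{\pi(r+\sqrt2h)^2}+r^\gamma\Big)$$
are stable, and $W\ge(\mu_\gamma^\circ-o(1))L^2$.

Conversely, let $S_y$ be the set of users within distance $r_*$ of $y\in\mathbb R^2$. All stable charges satisfy
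$$\pi r_*^2\sum_i\chi_i=\int\sum_{i\in S_y}\chi_i\,dy\le\int C(S_y)\,dy .$$
For $y\in Q$, using the occupant of the seat of $y$ as the relay gives $C(S_y)\le\pi r_*^2\mu_\gamma^\circ+o(1)$. The points $y\notin Q$ contribute $O(L)$. Hence $W\le(\mu_\gamma^\circ+o(1))L^2$.

*The inequality $\mu_\gamma>\mu_\gamma^\circ$.* Given a periodic covering, form cells by assigning each point, periodically, to a smallest disk containing it. A cell of area $a>0$ and radius $r$ has energy $1/a+r^\gamma\ge\mu_\gamma^\circ$ per unit area. Call it *round* if this quantity is at most $\mu_\gamma^\circ+\xi$.

As $\xi\to0$, round cells satisfy $r\to r_*$ and $a\to\pi r_*^2$, uniformly over all coverings. Since cells are disjoint, the centers of round cells are then at least $2r_*-o(1)$ apart. A packing of equal disks has density at most $\pi/\sqrt{12}<0.91$ [5]. So for a fixed small $\xi$, round cells fill at most $91\%$ of the plane, and $\mu_\gamma\ge\mu_\gamma^\circ+0.09\,\xi$.

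*The inequality $\mu_\gamma<\mu_\gamma^{\rm hex}$.* Start from the best honeycomb and move $p$ in the direction $y_1-y_3$. The radii are multiplied by $(1-t,1,1+t)+O(t^2)$, where $t>0$ is proportional to the displacement. The number of disks is unchanged. By Lemma 2 and $\sum a_k=1$, the mean of $\varrho^\gamma$ is multiplied by
$$1-\tfrac23(\theta-1)\gamma t+O(t^2),$$
which is less than 1 for small $t$. ∎

## V. Coalition Radii: A Transition at $\gamma=2$

Measured path loss exponents lie on both sides of the free-space value 2. They are typically larger outdoors and can be smaller for indoor line-of-sight links [12]. The two cases lead to different coalition structures.

**Theorem 2.**

*(a) There is a constant $K$, depending only on $\tau$, with the following property. If $\gamma>2$ and $h\le1\le L$, then every coalition of an optimal partition has radius at most $(K\gamma^2)^{1/(\gamma-2)}$.*

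*(b) Let $0<\gamma<2$, and consider any partitions with energy $(1+o(1))E^*$ in the large-crowd limit. For every $M_0$, the fraction of users in coalitions of radius greater than $M_0$ has a positive limit inferior. In particular, no periodic covering attains $\mu_\gamma$.*

The threshold can be interpreted as follows. Shortening the longest ranges by $\delta$ saves energy of order $\delta$ per unit area, and leaves a fraction of order $\delta^2$ of the users unserved. Collecting these users in sparse coalitions of radius $\Lambda$ costs about $\Lambda^{-2}+\delta^2\Lambda^\gamma$. The minimum over $\Lambda$ is of order $\delta^{4/(\gamma+2)}$, which is $o(\delta)$ exactly when $\gamma<2$. We now give the proofs.

### A. The Case $\gamma>2$

The constants $K_0,K_1,K_2\ge1$ below depend only on $\tau$.

**Lemma 3.** *Let $\gamma>2$ and $h\le1$. In an optimal partition:*

*(i) every coalition $S$ satisfies $m(S)\rho(S)^\gamma\le K_0$;*

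*(ii) if $V$ is a square of side 3 and $0\le\delta\le1/(2\gamma)$, then $\sum_Tm(T)(\rho(T)+\delta)^{\gamma-1}\le K_1$, where the sum is over the coalitions with a user in $V$.*

*Proof.* (i) The coalition lies in a square of side $2\rho(S)$. Split it according to a $k\times k$ subdivision of this square, with $k=\lceil4\sqrt{1+\tau}\rceil$. The nonempty parts have radii at most $\sqrt8\rho(S)/k$, and their values of $m$ sum to at most $(1+\tau)m(S)$. Their total energy is thus at most $k^2+m(S)\rho(S)^\gamma/2$. By optimality, we may take $K_0=2k^2$.

(ii) Let $t\ge1/2$. The coalitions in the sum with radius in $[t,2t)$ lie in a square of side $3+8t\le14t$. This square can be cut into 400 squares of diameter less than $t$. There are at most 400 such coalitions, since otherwise regrouping their users by these squares would save energy.

Summing over $t=\frac12,1,2,\dots$ gives $\sum1/\rho(T)\le1600$ over the coalitions with $\rho(T)\ge1/2$. Each of these contributes at most $3K_0/\rho(T)$, by (i) and $(1+1/\gamma)^\gamma<3$. The remaining coalitions lie in a square of side 5 and have $\rho(T)+\delta\le1$. Together they contribute at most $49(1+\tau)$. ∎

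*Proof of Theorem 2(a).* Let $S$ be a coalition with the largest radius $r$. We may assume $r\ge1$. Let $a=h^2|S|$, so that $a\le K_0r^{-\gamma}$. It suffices to prove
$$1\le K_2\,\gamma r\sqrt a,\tag{2}$$
since this gives $r^{\gamma-2}\le K_0K_2^2\gamma^2$. If $3\sqrt a>1/(2\gamma)$, then (2) holds with $K_2=6$. Otherwise, we dissolve $S$ as follows.

The users of $S$ occupy at most $16r^2$ half-open squares $q$ of the unit grid. For each of these, let $n_q$ be the number of users of $S$ in the concentric square $V_q$ of side 3. Put $\delta_q=3h\sqrt{n_q}\le3\sqrt a$. Since $\sum_qh^2n_q\le9a$, the Cauchy–Schwarz inequality gives $\sum_q\delta_q\le36r\sqrt a$.

Each user of $S$ in $q$ lies in a square block of seats of $Q$ with $\lfloor\sqrt{n_q}\rfloor+1$ seats per side. The block has diameter at most $\delta_q<1$. Hence it lies in $V_q$ and contains a user outside $S$. Move the first user into the coalition of the second, keeping the relay of that coalition.

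Deleting $S$ saves at least $1+ar^\gamma$. The moved users now spend at most
$$a(r+3\sqrt a)^\gamma\le ar^\gamma+9K_0\gamma\sqrt a .$$
The radius of a receiving coalition grows by at most the largest $\delta_q$ among the squares from which it receives users. By Lemma 3(ii), the energy of the users outside $S$ therefore grows by at most $\gamma K_1\sum_q\delta_q$. Optimality gives
$$1\le9K_0\gamma\sqrt a+36K_1\gamma r\sqrt a,$$
which proves (2). ∎

### B. The Case $\gamma<2$

Nearly tangent disks can leave holes larger than $\delta^2$ when they shrink. The next lemma lets us control this.

**Lemma 4.** *Let $P$ be a convex polygon in the disk $|x|\le r$, and let $0<\delta<r$. The part of $P$ in the ring $|x|>r-\delta$ has area at most $\delta\sum_l\min\{l,\,8r\delta/l\}$, where $l$ runs over the side lengths of $P$.*

*Proof.* Let $x$ lie on a side of length $l$, at distance $s$ from one end. Both ends lie in the disk, so $r^2-|x|^2\ge s(l-s)$. If $x$ is in the ring, then $r^2-|x|^2\le2r\delta$, and hence $\min\{s,l-s\}\le4r\delta/l$. So the part of $\partial P$ in the ring has length at most $\sum_l\min\{l,8r\delta/l\}$.

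The inward radial segments of length $\delta$ from this part of $\partial P$ cover the set in question. In polar coordinates, they sweep an area of at most $\delta$ times its length. ∎

*Proof of Theorem 2(b).* By Theorem 1 and Lemma 1, the layouts of the partitions have energy $(\mu_\gamma+o(1))L^2$. So no modification can save a fixed positive multiple of $L^2$. Suppose the fraction in the statement tends to 0 along a subsequence. We construct such a modification.

Along a further subsequence, the radius of the cell containing a uniform random point of $Q$ converges in distribution to a law with compact support. Let $M$ be the largest point of the support. Then $M>0$, since there are $O(L^2)$ cells and a cell of radius $r$ has area at most $\pi r^2$.

Fix a small $a_0>0$ depending on $M$ and $\gamma$, and then a small $\xi\in(0,M/2]$ depending also on $a_0$. The cells of radius greater than $M+\xi$ form a set $D$ of area $o(L^2)$. The cells with radius in $(M-\xi,M+\xi)$ fill a fraction of $Q$ that is bounded away from 0.

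*Step 1: Removing the long ranges.* Choose $\zeta\to0$ so slowly that $|D|/\zeta^2=o(L^2)$. Delete the disks of the cells in $D$, and increase the other radii by $\zeta$. Give each point of $D$ that is within $\zeta$ of a point of a remaining cell to such a cell.

Every other point of $D$ is the center of a quarter disk of radius $\zeta$ contained in $D$. So these points meet only $O(|D|/\zeta^2)$ squares of a grid of side $M$. Serve them with one new disk of radius $M$ per square. The energy grows by $o(L^2)$, and all radii are now at most $M+2\xi\le2M$.

Among the nonempty cells of radius at least $M-\xi$, choose a maximal family $I$ whose centers are more than $20M$ apart. All of those cells lie within $22M$ of a chosen center. Hence $|I|\ge c_1L^2$ for a constant $c_1>0$.

*Step 2: At least half of the cells in $I$ have area less than $a_0$.* Put $\zeta_0=2\sqrt{a_0}\le M$. A quarter disk of radius $\zeta_0$ has area greater than $a_0$. So every point of such a cell is within $\zeta_0$ of a point of another cell. Give it to that cell, and increase the radius of each receiving cell by $\zeta_0$.

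The receiving cells lie within $7M$ of the center of the dissolved cell, so different dissolutions do not interact. Each one saves 1 and costs at most
$$49\pi M^2\max_{0\le r\le2M}\big((r+\zeta_0)^\gamma-r^\gamma\big)+a_0(3M)^\gamma .$$
This is less than $1/2$ for small $a_0$. We save at least $c_1L^2/4$, a contradiction.

*Step 3: At least half of the cells in $I$ have area at least $a_0$.* Call these cells *large*. Suppose we reduce the radius of a large cell $A_i$ by a small $\delta$. An area of at least $a_0/2$ stays in the disk and saves at least $c_2\delta$ per unit area, where $c_2$ depends only on $M$ and $\gamma$.

The discarded ring has area at most $4\pi M\delta$. Its points of $A_i$ that lie in another disk move to that disk, which is not in $I$. Their extra cost per unit area is at most $(M+2\xi)^\gamma-(M-\xi)^\gamma$. For small $\xi$, the net saving is at least $c_2a_0\delta/4$. We call the remaining discarded points *holes*.

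Let $y_j$ be the center of $B_j$. The holes of $A_i$ lie in the convex polygon
$$P_i=\{x\in\overline Q:\ |x-y_i|^2-r_i^2\le|x-y_j|^2-r_j^2\ \text{ for all }j\},$$
defined using the radii before reduction. Since the disks cover $\overline Q$, we have $P_i\subseteq B_i$. Each side of $P_i$ comes from a side of $Q$ or from a disk meeting $B_i$. No disk meets two disks of $I$, so these polygons have $O(L^2)$ sides in total.

Let $\delta<t\le1$. Suppose at least $|I|/4$ large cells have polygons with no side length in $(\delta,t]$, and reduce the radii of these cells. By Lemma 4, the holes have total area $O(L^2)\,\delta^2/t$. Serve them by covering $Q$ with $O(L^2/\Lambda^2)$ new disks of radius $\Lambda=(\delta^2/t)^{-1/(\gamma+2)}$. For large $L$, the total saving is at least
$$\big(c_3\delta-K_3(\delta^2/t)^{2/(\gamma+2)}\big)L^2,\tag{3}$$
where $c_3,K_3>0$ do not depend on $\delta$ or $t$. Since $\gamma<2$, for each $t$ there is a small $\delta(t)\in(0,t)$ for which (3) is at least $c_3\delta(t)L^2/2$.

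Define $t_0=1$ and $t_{j+1}=\delta(t_j)$. For a sufficiently large constant $J$, one of the disjoint intervals $(t_{j+1},t_j]$, $0\le j<J$, contains the lengths of at most $|I|/4$ sides. The supposition above then holds with $t=t_j$ and $\delta=t_{j+1}$. We save at least $c_3t_JL^2/2$, a contradiction.

Finally, by Lemma 1(c), a periodic covering attaining $\mu_\gamma$ would give partitions with bounded radii and energy $(1+o(1))E^*$. We have just shown that these do not exist. ∎

## VI. The Optimal Partition for Large $\gamma$

To describe a partition locally, repeat its relays with period $L$ and take a periodic Delaunay triangulation of these points. Label each vertex with the radius of its coalition.

**Theorem 3.** *There is a $\gamma_0$, depending only on $\tau$, such that the following hold for $\gamma\ge\gamma_0$.*

*(a) The infimum $\mu_\gamma$ is attained by a three-rate pattern $\mathcal B_\gamma$ with radii $r_1<r_2<r_3$.*

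*(b) Fix $\xi>0$ and consider optimal partitions in the large-crowd limit. All but a vanishing fraction of the Delaunay triangles have sides and vertex labels within $\xi$ of those of a triangle of $\mathcal B_\gamma$.*

*(c) As $\gamma\to\infty$, the rates $r_k^{-\gamma}$ and the areas served by the three types of disks both approach the proportions $\theta:1:2-\theta$. Also,*
$$\frac{\mu_\gamma}{\mu_\gamma^{\rm hex}}=1+\frac{2}{3\gamma}\ln\big(\theta(2-\theta)\big)+O(\gamma^{-2}).$$
*In particular, the limiting subsidy fraction tends to $1-1/\theta$.*

Thus identical users divide into three different kinds of coalitions, and those with the shortest range have the most members. Part (a) is an exact statement for each $\gamma\ge\gamma_0$. We deduce the theorem from an inequality for one triangle (Lemma 5) and its sum over a triangulation (Lemma 6).

### A. One Triangle

Let $\varepsilon=2/\gamma$. The best honeycomb has radius $r_H=(\varepsilon/H)^{1/(\gamma+2)}$, which tends to 1 as $\gamma\to\infty$. In the rest of this section we measure lengths in units of $r_H$ and multiply costs by $Hr_H^2$. The cost of a covering becomes
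$$\tilde\mu=\frac1{|\Omega|}\Big(Hn+\varepsilon\int_\Omega\varrho^\gamma\Big),$$
and the best honeycomb has cost $1+\varepsilon$.

We introduce coordinates near the reference triangle. Write the squared radii as $r_k^2=e^{v_k}$ and the angles as $\pi/3+\beta_k$, where $\sum\beta_k=0$. Let $y_k(\beta)$ be the vertices, chosen smoothly in $\beta$, of a triangle with these angles inscribed in the unit circle. Consider the equations
$$|s\,y_k(\beta)-p|^2=e^{v_k},\qquad k=1,2,3.$$
At $v=0$ they have the solution $s=1$, $p=0$. Their linearization at $v=\beta=0$ is $2\,ds-2y_k\cdot dp=dv_k$, which is invertible and gives $2\,ds=\frac13\sum dv_k$. Hence they determine smooth functions $s(v,\beta)$ and $p(v,\beta)$.

Define $z$ by writing the circumradius of the actual triangle as $e^{-z/2}s(v,\beta)$. If the three disks cover the triangle, then $z\ge0$, since otherwise the image of $p$ is uncovered.

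Let $a=a_1+a_2+a_3$, with $a_k$ as in Lemma 2. Then
$$a(v,\beta,z)=e^{-z}s(v,\beta)^2\prod_k\frac{\sin(\pi/3+\beta_k)}{\sin(\pi/3)} .$$
The logarithm of the product is $-\frac23|\beta|^2+O(|\beta|^3)$. So, for small $\beta$ and small $z\ge0$,
$$\frac{\partial a}{\partial v_k}(0,0,0)=\frac13,\qquad 1-a(0,\beta,z)\ge\frac{|\beta|^2+z}2 .\tag{4}$$

Put $v=\varepsilon u$, so that $r_k^\gamma=e^{u_k}$, and define
$$g(u)=\frac13\sum_k\big(w_ke^{u_k}-u_k\big).$$
This function has a positive definite Hessian. It is minimized at $u^0_k=-\ln w_k$, that is, at $u^0\approx(-0.190,\,0,\,0.235)$. Its minimum is $\ell_0=1+\frac13\ln(\theta(2-\theta))$. Let $\mathcal K$ be the cube $\|u-u^0\|_\infty\le1/20$. The three coordinate intervals of $\mathcal K$ are disjoint.

For $u\in\mathcal K$ and small $\varepsilon$, the coordinates $(\varepsilon u,0,0)$ describe a three-rate pattern. By Lemma 2 and (4), its cost is
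$$\frac{1+\varepsilon\sum_ka_ke^{u_k}}{a}=1+\varepsilon g(u)+O(\varepsilon^2).\tag{5}$$
Let $u^\varepsilon$ minimize the left side of (5) over $\mathcal K$. Let $\mathcal B_\gamma$ be the corresponding pattern, and write its cost as $\lambda=1+\varepsilon\ell$. Then, as $\varepsilon\to0$,
$$u^\varepsilon\to u^0,\qquad \ell=\ell_0+O(\varepsilon).\tag{6}$$

**Lemma 5.** *There are constants $c,K_4>0$ and a box $\mathcal U$ centered at the origin with the following property. For every small $\varepsilon$ there is a $\phi\in\mathbb R^3$, $|\phi|\le K_4$, such that whenever $(\varepsilon u,\beta,z)\in\mathcal U$ and $z\ge0$, the quantity*
$$\Phi=1+\sum_k(\varepsilon e^{u_k}-\lambda)\,a_k(\varepsilon u,\beta,z)$$
*satisfies*
$$\Phi\ge c\varepsilon\quad\text{if }u\notin\mathcal K,\tag{7}$$
$$\Phi\ge\varepsilon\,\phi\cdot\beta+2c|\beta|^2+cz+c\varepsilon|u-u^\varepsilon|^2\quad\text{if }u\in\mathcal K.\tag{8}$$

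*Proof.* We have $\Phi=1-a(0,\beta,z)+\varepsilon G$, where
$$G(u,\beta,z)=\frac{a(0,\beta,z)-a(\varepsilon u,\beta,z)}\varepsilon+\sum_k(e^{u_k}-\ell)\,a_k(\varepsilon u,\beta,z).$$
By (4),
$$\Phi\ge\tfrac12(|\beta|^2+z)+\varepsilon G.\tag{9}$$

*Case 1: $u\notin\mathcal K$.* Let $Z(u)=1+\sum_k(|u_k|+e^{u_k})$. The ratio $(g-\ell_0)/Z$ is continuous, vanishes only at $u^0$, and has a positive limit inferior at infinity. So it is at least some $2\kappa>0$ outside $\mathcal K$.

By shrinking $\mathcal U$, we can make $\partial a/\partial v_k$ and $a_k$ uniformly close to $1/3$ and $w_k/3$. The mean value theorem and (6) then give $|G-(g-\ell_0)|\le\kappa Z$ for small $\varepsilon$. Hence $G\ge\kappa$, and (7) follows from (9).

*Case 2: $u\in\mathcal K$.* On this set, the derivatives of $G$ up to order two are bounded uniformly in $\varepsilon$. Also, $G(\cdot,0,0)\to g-\ell_0$ in $C^2(\mathcal K)$. By the definition of $\lambda$, the function $G(\cdot,0,0)$ is nonnegative on $\mathcal K$ and vanishes at the interior point $u^\varepsilon$. Uniform convexity gives $G(u,0,0)\ge2c'|u-u^\varepsilon|^2$ for a constant $c'>0$.

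Let $\phi$ be the gradient of $G$ with respect to $\beta$, within the plane $\sum\beta_k=0$, at $(u^\varepsilon,0,0)$. By Taylor's theorem,
$$\begin{aligned}G&\ge2c'|u-u^\varepsilon|^2+\phi\cdot\beta-O\big(|u-u^\varepsilon||\beta|+|\beta|^2+z\big)\\&\ge c'|u-u^\varepsilon|^2+\phi\cdot\beta-O(|\beta|^2+z).\end{aligned}$$
Substituting this in (9) gives (8) for small $\varepsilon$. ∎

### B. The Whole Triangulation

The term $\varepsilon\,\phi\cdot\beta$ in (8) can be negative, so (8) does not bound the cost of each triangle separately. However, these terms cancel around a vertex, because its angles sum to $2\pi$.

Consider a periodic covering with distinct centers and a periodic Delaunay triangulation of the centers. In each triangle, number the vertices by nondecreasing radius. All counts and sums below are taken over one period.

**Lemma 6.** *There are constants $\eta,c''>0$ such that the following holds for all small $\varepsilon$. If all radii are at most $1+\eta$, then the triangles can be divided into ideal ones, which have $(\varepsilon u,\beta,z)\in\mathcal U$, $z\ge0$ and $u\in\mathcal K$, and $N_d$ defective ones, so that*
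$$|\Omega|(\tilde\mu-\lambda)\ge c''\Big(\varepsilon N_d+\sum_{\rm ideal}\big(|\beta|^2+z+\varepsilon|u-u^\varepsilon|^2\big)\Big).\tag{10}$$

*Proof.* For every triangle, define
$$\Phi(\Delta)=1+\frac2H\Big(\varepsilon\int_\Delta\varrho^\gamma-\lambda|\Delta|\Big).$$
Counting angles shows that there are $2n$ triangles. Hence $\sum_\Delta\Phi(\Delta)=\frac2H|\Omega|(\tilde\mu-\lambda)$.

The circumcenter of a triangle is covered, and no center lies inside its circumcircle. So every circumradius is at most $1+\eta$, and $|\Delta|\le(1+\eta)^2H/2$.

*Step 1: Regular triangles.* Let $\sigma>0$ be small and let $\eta\le\sigma$. Call $\Delta$ *sound* if $|\Delta|>(1-\sigma)H/2$. Call it *regular* if every triangle sharing a vertex with it, including itself, is sound.

Only equilateral triangles maximize the area for a given circumradius. So, as $\sigma\to0$, sound triangles tend uniformly to the equilateral triangle of side $\sqrt3$. In particular, at most six sound triangles meet at a vertex, and exactly six meet at each vertex of a regular triangle $\Delta$.

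The 13 triangles touching $\Delta$ are therefore close to the corresponding patch of the triangular lattice. In the lattice, this patch is convex and contains the $3/2$-neighborhood of its central triangle. So for small $\sigma$, all centers other than the vertices of $\Delta$ are at distance at least $1.4>1+\eta$ from $\Delta$. Thus $\Delta$ meets only its own three disks, and they cover it.

Their radii tend uniformly to 1 as $\sigma\to0$. Otherwise, in a limit, an equilateral triangle of circumradius 1 would be covered by vertex disks of radii at most 1, one of them smaller than 1. But a point moved slightly from the center towards that vertex is uncovered.

Fix $\sigma$ so that all regular triangles have coordinates in $\mathcal U$. They have $z\ge0$, and by Lemma 2, $\Phi(\Delta)$ is the quantity $\Phi$ of Lemma 5. Call a triangle *ideal* if it is regular and has $u\in\mathcal K$. Call all others *defective*.

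*Step 2: Defective triangles.* For small $\eta$ and $\varepsilon$, a triangle that is not sound has $\Phi\ge1-\lambda(1-\sigma)\ge\sigma/2$. Also, every triangle has $\Phi\ge1-\lambda(1+\eta)^2\ge-\sigma/100$.

If $U$ triangles are not sound, then at most $18U$ sound triangles are not regular. So there are at most $19U$ non-regular triangles, and their values of $\Phi$ sum to at least $0.32\,\sigma U$. Regular defective triangles satisfy (7). Hence, for small $\varepsilon$,
$$\sum_{\rm defective}\Phi\ge c\varepsilon N_d.\tag{11}$$

*Step 3: Ideal triangles.* From the right side of (8), assign the amount $\varepsilon\phi_k\beta_k+c\beta_k^2$ to corner $k$ of each ideal triangle. This amount is at least $-K_4^2\varepsilon^2/(4c)$.

Suppose all the triangles at a vertex are ideal. Since the coordinate intervals of $\mathcal K$ are disjoint, the vertex has the same number $k$ in all six of them. Its six values of $\beta_k$ sum to 0. So the amounts at this vertex have a nonnegative sum.

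Every other corner of an ideal triangle lies at a vertex of a defective triangle, and there are at most $18N_d$ such corners. Hence
$$\sum_{\rm ideal}\Phi\ge c\sum_{\rm ideal}\big(|\beta|^2+z+\varepsilon|u-u^\varepsilon|^2\big)-\frac{9K_4^2}{2c}\,\varepsilon^2N_d .$$
Adding (11) gives (10) for small $\varepsilon$. ∎

*Proof of Theorem 3.* As $\gamma\to\infty$, both $r_H$ and the bound in Theorem 2(a) tend to 1. Choose $\gamma_0>2$ so that, for all $\gamma\ge\gamma_0$, Lemma 6 applies and
$$(K\gamma^2)^{1/(\gamma-2)}<(1+\eta)\,r_H .$$
Fix such a $\gamma$, and repeat the disks of the layout of an optimal partition periodically. The centers are distinct. For small $h$, the rescaled radii are at most $1+\eta$, so (10) gives $\tilde\mu\ge\lambda$.

By Theorem 1 and Lemma 1, $\tilde\mu\to Hr_H^2\mu_\gamma$ in the large-crowd limit. Hence $Hr_H^2\mu_\gamma\ge\lambda$. Since $\lambda$ is the cost of $\mathcal B_\gamma$, equality holds. The radii of $\mathcal B_\gamma$ are distinct because $u^\varepsilon\in\mathcal K$. This proves (a).

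It follows that the left side of (10) is $o(L^2)$. The triangles have bounded area, so their number is at least a positive multiple of $L^2$. Therefore all but a vanishing fraction of them are ideal and have $(u,\beta,z)$ as close as we wish to $(u^\varepsilon,0,0)$. The radii of the layout and of the coalitions differ by $O(h)$, so (b) follows.

Finally, the rates of $\mathcal B_\gamma$ are proportional to $e^{-u_k^\varepsilon}\to w_k$, and the areas served are proportional to $a_k\to w_k/3$. Also, $\mu_\gamma/\mu_\gamma^{\rm hex}=\lambda/(1+\varepsilon)$. Part (c) now follows from (6) and Theorem 1. ∎

## VII. Numerical Values

By Theorem 1, the limiting subsidy is positive and below $9.1\%$ of the energy for $\gamma=2$. It is below $11.2\%$ for the exponent $\gamma=3.3$ used in the simulations of [1]. By Theorem 3, it tends to $17.30\ldots\%$ as $\gamma\to\infty$, so the bound $1-1/\theta$ is the best one valid for all $\gamma$.

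For large $\gamma$, the three rates and the three coalition sizes are approximately in the proportions $1.209:1:0.791$. The saving over the honeycomb is small, a fraction of about $0.0298/\gamma$, although the coalitions differ in size from the middle one by about $21\%$.

## VIII. Conclusions

We studied the game of [1] for a large, evenly spread crowd of identical users with one file, ample batteries and power-law rates. The honeycomb is never optimal, and stability always requires a subsidy proportional to the energy. Optimal radii are bounded for $\gamma>2$ and unbounded for $\gamma<2$. For sufficiently large $\gamma$, the optimum is a three-rate pattern.

Two questions remain open. Theorem 2 does not cover $\gamma=2$. Also, our proof gives no numerical value of $\gamma_0$, so it does not decide whether the three-rate pattern is optimal at exponents such as $3.3$.
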